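# LIMITS TO THE COVERAGE OF BOOTSTRAP INTERVALS FOR SMALL JUMPS

Claude

*Autonomous unpublished manuscript*

## Abstract

A small jump in a regression curve may be missed, and an interval estimator is then built around the wrong place. We determine the effect on the bootstrap intervals of Gijbels, Hall and Kneip (2004). The design is regular, and the errors are independent, with a common continuous distribution having $\gamma>2$ moments. The jump is located with a bandwidth of order $n^{-\tau}$ and the curve is fitted with one of order $n^{-\tau_1}$, where $0<\tau_1<\tau<1-2/\gamma$. We show that the worst-case coverage of their interval is asymptotically at most one half, however its nominal level is chosen or calibrated. For the symmetric version of the interval there is a sharp dichotomy. Over curves with $d=1$ or $2$ bounded derivatives and one bounded, arbitrarily small jump, situated farther than $\alpha$ from either end, its worst-case coverage converges to the nominal level $1-\alpha$ if $\tau>1/3$ and $\tau_1\ge(1-\tau)/(2d)$. Otherwise it converges to zero.

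*Keywords:* Bandwidth; bootstrap; change point; detection threshold; nonparametric regression; uniform coverage

2020 Mathematics Subject Classification: Primary 62G15; Secondary 62G09

## 1. Introduction

When a smooth response is disturbed by a sudden change, the size of the change is seldom known beforehand. It may be too small to stand out from the noise. A confidence interval for its position ought then to become long rather than wrong.

Gijbels, Hall and Kneip (2004), henceforth GHK, locate a jump in two steps. A kernel diagnostic selects a short window, and least squares is applied inside it. They prove that a residual bootstrap consistently estimates the distribution of the error when the jump size is fixed. The first step then succeeds with probability tending to 1. In their simulations it sometimes failed, which they call the identification problem. In one such setting their nominal 95% interval had coverage 89.5%, whereas a symmetric interval had coverage 98.7%. They suggest that after a failure the bootstrap error tends to have the wrong sign.

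In this paper we ask how far their theorem can be made uniform in the size of the jump. We take regular design, independent and identically distributed continuous errors with $\gamma>2$ moments, and a diagnostic bandwidth $h\asymp n^{-\tau}$ with $\tau<1-2/\gamma$. There are three conclusions.

First, the interval of GHK has worst-case coverage at most $\frac12$ in the limit. The bound holds for every interval obtained by reflecting bootstrap quantiles about the estimate, so neither a higher nominal level nor calibration by the double bootstrap removes it.

Secondly, symmetrising does give uniform validity, but only for certain bandwidths. Let the curve be fitted with a bandwidth $h_1\asymp n^{-\tau_1}$ of larger order than $h$, and let the jump lie farther than $\alpha$ from the ends. For curves with one or two bounded derivatives we find exactly which pairs $(\tau,\tau_1)$ give worst-case coverage $1-\alpha$. Every other pair gives worst-case coverage zero.

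Thirdly, in the interior of the valid region we follow both intervals through the critical range of jump sizes, where the first step succeeds with a probability strictly between 0 and 1.

Bootstrap intervals for change points were studied by Antoch *et al.* (1995), Hušková and Kirch (2008), Seijo and Sen (2011) and Cho and Kirch (2022). The last paper treats fixed and shrinking jumps together, in a piecewise-constant mean. In all of this work the jump is large enough to be found with probability tending to 1. The closest result on smaller jumps appears to be that of Elliott and Müller (2007). They show that standard intervals for a break in a parametric regression undercover when the break is small, and they obtain valid sets by inverting tests. Hore and Ramdas (2026) give finite-sample confidence sets when each segment is exchangeable, which excludes a trend. We know of no earlier proof that a bootstrap interval for a jump in a smooth curve remains valid across the detection threshold. Our study of worst-case coverage through drifting sequences follows a familiar pattern (Andrews and Guggenberger (2010)), and the normal shape of the transition at the threshold is known from signal detection (Ingster and Suslina (2003)).

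Section 2 describes the point estimator and its threshold. Section 3 introduces the intervals and explains the results informally, and Section 4 gives numerical values. The theorems are stated in Section 5 and proved in the appendix.

## 2. Point estimation

### 2.1. Model

We observe
$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i=i/n,\quad 1\le i\le n,$$
where the errors have mean zero and variance $\sigma^2$. The curve is smooth except at $x_0$, where it jumps by $\delta$. The target is $i_0=\max\{i:X_i\le x_0\}$. The curve, and with it $\delta$ and $x_0$, may depend on $n$.

### 2.2. Point estimation of $i_0$

Let $K$ be a probability density supported on $[-v,v]$, and put
$$D(x)=\frac{\partial}{\partial x}\,\frac{\sum_iK\{(x-X_i)/h\}Y_i}{\sum_iK\{(x-X_i)/h\}}.$$
The estimator of GHK is as follows.

**Step 1.** Let $\tilde x$ maximise $|D|$ on $[vh,1-vh]$.

**Step 2.** Fit a step function with one step, by least squares, to the data with $|X_i-\tilde x|\le th$. Let $\hat\imath$ be the last index before the step, and put $\hat x=\hat\imath/n$.

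Ties are broken by any fixed rule. As GHK recommend, we take $t>v$.

### 2.3. The identification threshold

Write $\|\cdot\|$ for the $L^2$ norm, and define
$$N=nh,\qquad \Lambda=\{2\log(1/h)\}^{1/2},\qquad s=\sigma\|K'\|N^{-1/2},\qquad z_n=\frac{|\delta|K(0)}{s}-\Lambda .$$
The noise in $hD$ has standard deviation about $s$, and its largest value is about $s\Lambda$. The jump contributes a peak of height $|\delta|K(0)$. If the trend is negligible and $z_n\to z\in[-\infty,\infty]$, Step 1 therefore finds the jump with limiting probability $p=\Phi(z)$, where $\Phi$ is the standard normal distribution function. When it does not, $\hat x$ is asymptotically uniform on $[0,1]$. The threshold for $|\delta|$ is of order $(N^{-1}\log n)^{1/2}$.

## 3. Interval estimation

### 3.1. Two bootstrap intervals

Compute $\hat g$ by local linear smoothing, with kernel $K_1$ and bandwidth $h_1$, separately for $i\le\hat\imath$ and $i>\hat\imath$. (Where the fit is undefined, its value is immaterial.) Draw $\varepsilon_i^*$ with replacement from the centred residuals. Apply Steps 1 and 2 to $Y_i^*=\hat g(X_i)+\varepsilon_i^*$, obtaining $\hat\imath^*$. Write $P^*$ for probability given the data.

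GHK choose a shortest interval of integers $[m_1,m_2]$ with $P^*(m_1\le\hat\imath^*-\hat\imath\le m_2)\ge1-\alpha$, and report
$$I_R=[\hat\imath-m_2,\ \hat\imath-m_1].$$
More generally, we call an interval of this form *reflected* if $m_1$ and $m_2$ are any statistics with $0\le\hat\imath+m_1\le\hat\imath+m_2\le n$. This includes every pair of bootstrap quantiles of $\hat\imath^*-\hat\imath$, however their levels depend on the data.

The symmetric interval is
$$I_S=[\hat\imath-\hat m,\ \hat\imath+\hat m],\qquad \hat m=\min\{m:P^*(|\hat\imath^*-\hat\imath|\le m)\ge1-\alpha\}.$$

### 3.2. The effect of misidentification

A reflected interval can cover $i_0$ only if $0\le2\hat\imath-i_0\le n$. When $\hat x$ is uniform, this has probability $\frac12$.

The symmetric interval is unchanged by reflection, so it contains $\hat\imath^*$ with bootstrap probability at least $1-\alpha$. With suitable bandwidths, a false jump found in Step 1 all but disappears from $\hat g$, and so does the true jump. Then $\hat\imath^*/n$ is nearly uniform, and $I_S/n$ must contain nearly all of $(\alpha,1-\alpha)$. This is why we keep $x_0$ farther than $\alpha$ from the ends.

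### 3.3. Choice of $h$ and $h_1$

The protection just described can be lost in two ways. If $h$ is too large, the diagnostic is drawn to the steepest part of the curve, in both the sample and the resamples. If $h_1$ is too large, the bias of the two one-sided fits creates a step in $\hat g$ at $\hat x$, which the resamples then find. In both cases the interval is confined to the wrong region.

For twice-differentiable curves and $h_1\asymp n^{-1/5}$, every $\tau$ in $(\frac13,1-2/\gamma)$ is valid. The choice $h\asymp h_1\asymp n^{-1/5}$, which is the usual order of smoothing bandwidths, is not.

## 4. Numerical results

Table 1 evaluates the limits in Theorem 3 below.

TABLE 1: Limiting coverage (%) of nominal 95% intervals.

| $p$ | 1 | 0.95 | 0.9 | 0.8 | 0.5 | 0 |
|---|---|---|---|---|---|---|
| $I_S$ | 95 | 100 | 100 | 100 | 100 | 100 |
| $I_R$ | 95 | 97.25–97.5 | 94.5–95 | 89–90 | 72.5–75 | 45–50 |

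For the biweight kernel, $K(0)/\|K'\|=0.640$. Among the fifteen regular-design settings in Table 2 of GHK, the four smallest values of $z_n$ are $-0.06$, $0.93$, $1.23$ and $2.19$. The corresponding reported coverages are 82.1%, 92.7%, 89.5% and 90.9%. The other eleven settings all have coverage above 94%. Thus $z_n$ picks out the troublesome cases. The samples are small and the bandwidths were not chosen to meet our conditions, so we do not claim quantitative agreement.

## 5. Summary of theoretical properties

**Condition 1.** (i) The errors are independent, with a fixed continuous distribution $F$ that has zero mean and $E|\varepsilon_i|^\gamma<\infty$ for some $\gamma>2$.

(ii) For fixed $d\in\{1,2\}$, $B>0$ and $0<\kappa<\frac12$, the curve belongs to the following class $\mathcal G$. It equals $g_-$ on $[0,x_0]$ and $g_+$ on $(x_0,1]$, where the derivatives of $g_\pm$ of orders $1,\dots,d$ are bounded by $B$ on $[0,1]$. Moreover, $\kappa\le x_0\le1-\kappa$, and $\delta=g_+(x_0)-g_-(x_0)$ satisfies $0<|\delta|\le B$.

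**Condition 2.** The kernels $K$ and $K_1$ are probability densities supported on $[-v,v]$. The functions $K'$ and $K_1$ are Lipschitz on the real line, $K_1$ is symmetric, and $K(0)>K(x)$ for $x\neq0$. The constant $t$ exceeds $v$.

**Condition 3.** We have $h\asymp n^{-\tau}$, where $0<\tau<1-2/\gamma$.

The first result does not depend on how resampling is done.

**Theorem 1.** *Assume Conditions 1–3. Let $g(x)=\delta\,\mathbf 1(x>x_0)$, with $z_n\to z$. Then every reflected interval $I$ satisfies*
$$\limsup_{n\to\infty}P(i_0\in I)\le\tfrac12\{1+\Phi(z)\}.$$
*In particular, $\limsup_n\inf_{g\in\mathcal G}P(i_0\in I)\le\frac12$.*

For normal errors this covers every $\tau\in(0,1)$. To treat the bootstrap itself we add one condition.

**Condition 4.** We have $h_1\asymp n^{-\tau_1}$ with $0<\tau_1<\tau$, and $0<\alpha<\kappa$.

**Theorem 2.** *Assume Conditions 1–4.*

(i) *If $\tau>\frac13$ and $\tau_1\ge(1-\tau)/(2d)$, then*
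$$\inf_{g\in\mathcal G}P(i_0\in I_S)\to1-\alpha,$$
*and all limit points of $\inf_{g\in\mathcal G}P(i_0\in I_R)$ lie in $[\frac12-\alpha,\frac12]$. Along any sequence of curves with $z_n\to\infty$, both intervals have length $O_P(\delta^{-2})$.*

(ii) *For all other $(\tau,\tau_1)$, both infima converge to zero. They also converge to zero if Condition 4 is changed to allow $\tau_1=\tau<\frac13$.*

**Theorem 3.** *Assume Conditions 1–4, with $\tau>\frac13$ and $\tau_1>(1-\tau)/(2d)$. Take a sequence of curves in $\mathcal G$ with $\delta\to0$ and $z_n\to z\in[-\infty,\infty]$, and put $p=\Phi(z)$. Then*
$$P(i_0\in I_S)\to\min(p,1-\alpha)+1-p,$$
*and every limit point of $P(i_0\in I_R)$ has the form*
$$\min(p,1-\alpha)+(1-p)\beta,\qquad \tfrac12-\alpha\le\beta\le\tfrac12 .$$

Suppose that $d=1$ and $\gamma>3$. Taking $\tau$ close to $\frac13$ in Theorem 2(i) gives a uniformly valid interval that has length $O_P(\delta^{-2})$ whenever $|\delta|\ge n^{-1/3+\eta}$, for any prescribed $\eta>0$. A standard argument (compare Spokoiny (1998)) shows that no method can improve the exponent. Let the errors be normal and $\delta=o(n^{-1/3})$. A curve that jumps from zero by $\delta$, and returns to zero with bounded slope, can have $\sum g(X_i)^2=O(n|\delta|^3+\delta^2)\to0$. The data are then asymptotically indistinguishable from pure noise, wherever the jump is. Under such curves, any uniformly valid interval contains both $\lfloor\kappa n\rfloor$ and $\lfloor(1-\kappa)n\rfloor$ with probability at least $1-2\alpha-o(1)$.

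Our theorems leave open random design, the range $\tau\ge1-2/\gamma$, and the behaviour of $I_S$ when $\tau_1\ge\tau$, apart from the case in Theorem 2(ii).

## Appendix A. Technical arguments

The letters $C$ and $\eta$ denote positive constants that may change from line to line. A quantity is called *negligible* if it is $O(n^{-\eta}N^{-1/2})$ for some $\eta>0$. Note that $h$ is negligible when $\tau>\frac13$.

To treat samples and resamples together, Sections A.1 and A.2 concern a triangular array $Y_i=f_i+\varepsilon_i$ with nonrandom $f_i$. Its errors are independent with distribution $F_n$. We assume that $F_n$ has zero mean and bounded $\gamma$th absolute moment, and converges weakly to $F$. Its variance $\sigma_n^2$ then converges to $\sigma^2$. For an array, $s$ and $z_n$ are defined using $\sigma_n$.

### A.1. The diagnostic

Write $hD(x)=\sum_iw_i(x)Y_i$ and $u_i=(x-X_i)/h$. Uniformly on $[vh,1-vh]$ we have $\sum K(u_i)=N+O(1)$ and $\sum K'(u_i)=O(1)$. Hence $w_i=N^{-1}K'(u_i)+O(N^{-2})$, and $w_i=0$ if $|u_i|>v$. Also,
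$$\sum w_i=0,\quad \sum|w_i|\le C,\quad \sum w_iX_i=h\{1+O(N^{-1})\},\quad \sum_{i>k}w_i=K\Big(\frac{x-X_k}h\Big)+O(N^{-1}).\tag{1}$$

Sakhanenko (1985) proved that independent centred variables can be coupled with independent centred normal variables of the same variances, so that the largest difference between their partial sums has $\gamma$th moment at most $C_\gamma\sum E|\varepsilon_i|^\gamma$. Thus, for a standard Brownian motion $W$,
$$\sup_{0\le y\le n}\Big|\sum_{i\le y}\varepsilon_i-\sigma_nW(y)\Big|=O_P(n^{1/\gamma}).\tag{2}$$
Integrate by parts in $N^{-1}\sum K'(u_i)\varepsilon_i$ and use (2). The error made is $O_P(n^{1/\gamma}/N)$. The $O(N^{-2})$ terms in $w_i$ contribute the same order, since $\max|\varepsilon_i|=O_P(n^{1/\gamma})$. By Condition 3 we obtain, uniformly in $u$,
$$hD(hu)/s=s^{-1}\sum_iw_i(hu)f_i+Z(u)+O_P(n^{-\eta}).\tag{3}$$
Here $Z(u)=\|K'\|^{-1}\int K'(u-y)\,d\widetilde W(y)$ for a standard Brownian motion $\widetilde W$.

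The process $Z$ is continuous, stationary, Gaussian and $2v$-dependent. It has unit variance and second spectral moment $\|K''\|^2/\|K'\|^2$. Put $c_K=\|K''\|/(2\pi\|K'\|)$. Classical extreme-value theory (Bickel and Rosenblatt (1973), Leadbetter *et al.* (1983)) gives, for fixed $a>0$,
$$P\Big\{\Lambda\Big(\sup_{[0,a/h]}|Z|-\Lambda\Big)\le y\Big\}\to\exp(-2ac_Ke^{-y}).\tag{4}$$
The same holds for $Z$ in place of $|Z|$, without the factor 2. Rice's formula gives
$$P\Big(\sup_{[0,1]}|Z|>y\Big)\le Ce^{-y^2/2},\qquad y>0.\tag{5}$$

### A.2. The estimator in a triangular array

For a vector $r$, put $\omega(r)=\max_{|i-j|\le N}|r_i-r_j|$. Let $U$ be uniform on $[0,1]$, and let $V$ maximise $W(y)-|y|/2$ for a two-sided Brownian motion $W$. For $\delta_\infty\ne0$, let $M$ maximise $-|\delta_\infty k|/2-\operatorname{sgn}(\delta_\infty)\Sigma_k$ over the integers, where $\Sigma$ is a two-sided random walk with increments distributed as $F$. This maximiser is almost surely unique because $F$ is continuous.

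**Proposition 1.** *Assume Conditions 2 and 3. Let $f_i=r_i+\delta_n\mathbf 1(i>i_n)$, where $\omega(r)$ is negligible and $\min(i_n,n-i_n)/N\to\infty$. Suppose that $\delta_n\to\delta_\infty\in\mathbb R$ and $z_n\to z\in[-\infty,\infty]$. Put $p=\Phi(z)$ and $A_n=\{|\tilde x-i_n/n|\le vh\}$. Then $P(A_n)\to p$, and the following convergences hold in distribution.*

(a) *If $p<1$, then $\hat x\to U$ conditionally on $A_n^c$.*

(b) *If $p>0$ then, conditionally on $A_n$, we have $\delta_n^2(\hat\imath-i_n)/\sigma^2\to V$ when $\delta_\infty=0$, and $\hat\imath-i_n\to M$ otherwise.*

*Proof.* Changing the sign of the data if necessary, take $\delta_n\ge0$. Put $u_n=i_n/N$ and $\mu_n=\delta_nK(0)/s=\Lambda+z_n$. By (1) and (3),
$$hD(hu)/s=\mu_nK(u-u_n)/K(0)+Z(u)+O_P(n^{-\eta}).\tag{6}$$

*The first step.* By (4), the supremum of the modulus of (6) over $|u-u_n|>v$ is $\Lambda+O_P(1/\Lambda)$. Over $|u-u_n|\le v$ it is at most $\mu_n+O_P(1)$. If $\mu_n\to\infty$, the latter supremum equals $\mu_n+Z(u_n)+o_P(1)$, and is attained at $u_n+o_P(1)$, because $K$ has a unique maximum. So $A_n$ differs from $\{Z(u_n)>-z\}$ by an event of vanishing probability, and $P(A_n)\to p$.

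Fix $a\in(0,1)$. Delete the points within $3v$ of $u_n$ or of $a/h$. The supremum of $|Z|$ over the deleted set is $O_P(1)$, so the deletion does not affect (4). The suprema over what remains to the left and to the right of $a/h$ are independent of each other and of $Z(u_n)$. They have the limits (4), with $a$ and $1-a$ respectively. The left one is the larger with limiting probability $a$, and the remainder in (6) is $o_P(1/\Lambda)$. Since $|\hat x-\tilde x|\le th$, this proves (a).

*Consistency of the second step.* Let $p>0$, so that $\delta_nN^{1/2}\ge\Lambda/C$. Put $\zeta=(t-v)/4$, and let $\tilde x^\circ$ maximise $|D|$ over $|x-i_n/n|\le\zeta h$. Then $\tilde x^\circ=i_n/n+o_P(h)$, and $P(A_n,\ \tilde x\ne\tilde x^\circ)\to0$. We may therefore study the estimator whose window is centred at $\tilde x^\circ$.

Let that window consist of the indices in $(l,l']$. The estimator maximises $|Q(i)|$, where
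$$Q(i)=\Big\{\frac{(i-l)(l'-i)}{l'-l}\Big\}^{1/2}\big(\bar Y_{(i,l']}-\bar Y_{(l,i]}\big)$$
and the bars denote averages. The contribution of $r$ to $Q$ is $O\{N^{1/2}\omega(r)\}=o(1)$. That of the errors is at most
$$(i-l)^{-1/2}\Big|\sum_{l<j\le i}\varepsilon_j\Big|+(l'-i)^{-1/2}\Big|\sum_{i<j\le l'}\varepsilon_j\Big|.\tag{7}$$
For $i-l\ge\zeta N$, the first term is uniformly $O_P(1)$ by Kolmogorov's inequality.

For smaller $i-l$, observe that $l$ depends only on the errors with $|j-i_n|\le(v+\zeta)N$. Given $l$, the errors with $l<j\le l+\zeta N$ are therefore still independent with distribution $F_n$. The Doob and Marcinkiewicz–Zygmund inequalities, applied on dyadic ranges of $i-l$, bound the $\gamma$th moment of the maximum of the first term over these $i$ by $C\log N$. The second term is treated in the same way. Hence (7) is uniformly $O_P\{(\log N)^{1/\gamma}\}=o_P(\Lambda)$.

With $y=(i-i_n)/N$, the contribution of the step, divided by $\delta_nN^{1/2}$, converges uniformly in probability to
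$$\{t(t-|y|)_+/(2t+2|y|)\}^{1/2}.$$
This has a unique maximum at $y=0$. Therefore $\hat\imath-i_n=o_P(N)$.

*The limit law.* It follows that the two fitted levels satisfy $\hat\theta_1=r_{i_n}+o_P(\delta_n)$ and $\hat\theta_2=r_{i_n}+\delta_n+o_P(\delta_n)$. Given these levels, $\hat\imath$ maximises $\sum_{l<j\le i}\{\frac12(\hat\theta_1+\hat\theta_2)-Y_j\}$. Thus $k=\hat\imath-i_n$ maximises
$$-\tfrac12\delta_n|k|-\Sigma_k+o_P(\delta_n)|k|,$$
where $\Sigma_k$ now denotes the two-sided partial sums of the errors from $i_n$, and the $o_P$ term is uniform over the window.

The Hájek–Rényi inequality gives
$$P\Big(\sup_{|k|\ge m}|\Sigma_k/k|>\delta_n/4\Big)\le C/(m\delta_n^2).$$
So $\delta_n^2(\hat\imath-i_n)$ is tight. The limits in (b) follow from the continuous mapping theorem for maximisers. We use Donsker's theorem when $\delta_\infty=0$, and finite-dimensional convergence otherwise.

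It remains to check that conditioning on $A_n$ has no effect when $0<p<1$. In that case $\delta_n^{-2}=o(N)$. By the derivation of (3),
$$Z(u_n)=(sN)^{-1}\sum_iK'\{(i_n-i)/N\}\varepsilon_i+o_P(1).$$
Dropping the terms with $|i-i_n|\le C\delta_n^{-2}$ changes this by $o_P(1)$. Hence $Z(u_n)$ is asymptotically independent of the partial sums that determine the limit. ∎

### A.3. Proof of Theorem 1

Apply Proposition 1 with $r=0$, passing to a subsequence along which $x_0$ and $\delta$ converge. If a reflected interval covers $i_0$, then $0\le2\hat\imath-i_0\le n$. Conditionally on $A_n^c$, the probability of this tends to
$$P\{x_0/2\le U\le(1+x_0)/2\}=\tfrac12 .$$
The limiting coverage is therefore at most $p+\frac12(1-p)$. For the last assertion take $\delta=B/n$, so that $p=0$. ∎

### A.4. The fitted curve

Put $N_1=nh_1$. Let $L$ be the local linear smoother with a break after index $k$, where $2vN_1\le k\le n-2vN_1$. For $j$ on the same side of the break as $i$, its weights are
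$$\ell_{ij}=N_1^{-1}K_1\{(j-i)/N_1\}\{a_i+b_i(j-i)/N_1\}.$$
Every fit uses at least one complete half of the kernel, so its normalised moment matrix is uniformly positive definite. Thus $a_i$ and $b_i$ are bounded, and on each side they are Lipschitz functions of $i/N_1$. It follows that $L$ reproduces linear functions on each side, that both $\max_j|\ell_{ij}|$ and the total variation of $\ell_{ij}$ in $j$ are at most $C/N_1$, and that
$$\sum_j|\ell_{ij}-\ell_{i'j}|\le C|i-i'|/N_1\qquad(i,i'\text{ on the same side}).\tag{8}$$
Suppose that $\tau_1\le\tau$. Summation by parts, (2) and the modulus of continuity of Brownian motion give
$$\max_{k,i}|(L\varepsilon)_i|=O_P\{(N_1^{-1}\log n)^{1/2}\}.\tag{9}$$

Consider the residuals, when $k=\hat\imath$ is in the stated range. At points farther than $vh_1$ from $x_0$ we have $|\hat g-g|\le Ch_1+|L\varepsilon|$. Elsewhere, $|\hat g-g|\le C+|L\varepsilon|$. Hence $n^{-1}\sum|\hat g(X_i)-g(X_i)|^\gamma=O_P(n^{-\eta})$. Combine this with the law of large numbers, in its Marcinkiewicz–Zygmund form for the variance. On events of probability tending to 1, the distribution $F_n^*$ of the centred residuals then satisfies
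$$F_n^*\Rightarrow F,\qquad \int|x|^\gamma\,dF_n^*\le C,\qquad |\operatorname{var}(F_n^*)-\sigma^2|\le n^{-\eta}.\tag{10}$$

Now suppose that $\tau>\frac13$ and $\tau_1<\tau$. Take a sequence in $\mathcal G$ along which $x_0$, $\delta$ and $z_n$ converge. Write $g=g_c+\delta\mathbf 1(x>x_0)$, where $g_c$ is Lipschitz with constant $B$. Since $h$ is negligible, Proposition 1 applies to the data, with $i_n=i_0$. Define $\hat\delta=\hat g(X_{\hat\imath+1})-\hat g(X_{\hat\imath})$.

**Lemma 1.** *In this setting there are events $E_n$, with $P(E_n)\to1$, on which the following hold with nonrandom bounds: $2vN_1\le\hat\imath\le n-2vN_1$; the properties (10); and*
$$\hat g(X_i)=r_i^*+\hat\delta\,\mathbf 1(i>\hat\imath),\qquad \hat\delta=\delta\,\mathbf 1(A_n)+O(h_1^d)+e_n,\tag{11}$$
*where $\omega(r^*)$ and $e_n$ are negligible.*

*Proof.* By Proposition 1 we may assume that $\hat\imath$ is in the stated range. We may also assume that $|\hat\imath-i_0|>2vN_1$ on $A_n^c$, and that $|\hat\imath-i_0|\le\delta^{-2}\log n$ on $A_n$. We discard $A_n$ if $p=0$, and $A_n^c$ if $p=1$. By (9), we may assume that $L\varepsilon$ is negligible.

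As $r^*$ has no increment across the break, it suffices for $\omega(r^*)$ to bound the oscillation of $\hat g$ over $N$ indices on one side. For $Lg_c$, subtract the constant $g_c(X_i)$ and use (8). The oscillation is at most $C(h/h_1)h_1=Ch$.

On $A_n^c$ we have $|\delta|\le C\Lambda N^{-1/2}$. By (8), the smoothed step oscillates by at most $C|\delta|h/h_1$, which is negligible. The step contributes nothing to $\hat\delta$, and Taylor expansion shows that $g_c$ contributes $O(h_1^d+n^{-1})$.

On $A_n$ we have $|\delta|\ge N^{-1/2}$. Moving the step from $i_0$ to $\hat\imath$ changes $\hat g$ by at most
$$C|\delta||\hat\imath-i_0|/N_1\le CN^{-1/2}(h/h_1)\log n,$$
which is negligible. The moved step is reproduced exactly by $L$. Since $|\hat x-x_0|=O(h)$, the function $g_c$ is within $O(h)$ of $g_-$ to the left of the break, and of $g_+-\delta$ to the right. It therefore contributes $O(h_1^d+h)$ to $\hat\delta$. ∎

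Let $z_n^*$ be the version of $z_n$ computed from $\hat\delta$ and $F_n^*$. For any sequence of data sets chosen from the events $E_n$, Proposition 1 applies to the resamples, with $i_n=\hat\imath$, along every subsequence on which $\hat\delta$ and $z_n^*$ converge. A conclusion that holds for all such sequences holds uniformly on $E_n$.

### A.5. Proofs of Theorems 2(i) and 3

By a subsequence argument it is enough to consider curves for which $x_0$, $\delta$ and $z_n$ converge. Under the assumptions of Theorem 2(i) we have $h_1^d=O(N^{-1/2})$. Under those of Theorem 3, $h_1^d$ is negligible. We work on $E_n$.

*Coverage on $A_n^c$, when $p<1$.* By (11), $z_n^*\to-\infty$, so $\hat\imath^*/n\to U$ under $P^*$. Any interval containing $\hat\imath^*/n$ with bootstrap probability at least $1-\alpha$ therefore contains $[\alpha+o(1),1-\alpha-o(1)]$.

This applies to $I_S/n$. As $\kappa>\alpha$, the conditional coverage of $I_S$ tends to 1.

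It also applies to $[\hat\imath+m_1,\hat\imath+m_2]/n$. So $I_R$ covers whenever $2\hat x-i_0/n\in[\alpha+o(1),1-\alpha-o(1)]$, an event of limiting conditional probability $\frac12-\alpha$. With Section A.3, this places the limit points of the conditional coverage of $I_R$ in $[\frac12-\alpha,\frac12]$.

*Coverage on $A_n$, when $p>0$ and $\delta\to0$.* By (10) and (11), $\hat\delta/\delta\to1$. If $z$ is finite then $z_n^*=z+O(1)$, and $z_n^*\to z$ under the assumptions of Theorem 3. If $z=\infty$ then $z_n^*\to\infty$.

Take data sets along which $\Phi(z_n^*)\to p^*$; necessarily $p^*>0$. Both $U$ and $V$ are continuous. Proposition 1 therefore gives, uniformly over intervals $J$,
$$P^*(\hat\imath^*-\hat\imath\in J)=p^*P(V\in\delta^2J/\sigma^2)+(1-p^*)P\{U\in(\hat\imath+J)/n\}+o(1).\tag{12}$$
Define $q(p^*)$ by $p^*P\{|V|\le q(p^*)\}=1-\alpha$ if $p^*>1-\alpha$, and put $q(p^*)=\infty$ otherwise. We claim that
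$$\delta^2(\hat m,\,-m_1,\,m_2)/\sigma^2\to\big(q(p^*),\,q(p^*),\,q(p^*)\big).\tag{13}$$

The density of $V$ is
$$\tfrac32e^{|y|}\Phi(-\tfrac32|y|^{1/2})-\tfrac12\Phi(-\tfrac12|y|^{1/2})$$
(Bhattacharya and Brockwell (1976), Yao (1987)). For $y>0$ its derivative is $\frac32e^y\Phi(-\frac32y^{1/2})-y^{-1/2}\Phi'(\frac12y^{1/2})$. This is negative, because $\Phi(-x)<\Phi'(x)/x$. So the density is positive, symmetric and strictly decreasing in $|y|$.

The claim for $\hat m$ follows directly from (12). If $p^*>1-\alpha$, a shortest interval has length $O(\delta^{-2})=o(n)$, and the second term of (12) vanishes. The shape of the density then gives (13).

Suppose instead that $p^*\le1-\alpha$, and put $\lambda=(1-\alpha-p^*)/(1-p^*)\in[0,1)$. For any small $\eta>0$, take an interval of length $(\lambda+\eta)n$ inside $[0,n]$, with $\hat\imath$ at a distance of order $n$ from its ends. By (12), its bootstrap probability eventually exceeds $1-\alpha$. Hence $(m_2-m_1)/n\le\lambda+o(1)$. If $m_2\le C\sigma^2/\delta^2$ along a subsequence, (12) would force
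$$(m_2-m_1)/n\ge\lambda+\frac{p^*P(V>C)}{1-p^*}-o(1),$$
a contradiction. The same argument applies to $m_1$, and (13) follows.

Since $q(p^*)\ge q(1)$, Proposition 1(b) shows that both intervals have conditional coverage at least $1-\alpha-o(1)$. When $p^*=p$ for all sequences of data sets, the conditional coverage converges to $\min\{1,(1-\alpha)/p\}$. Combining this with the result on $A_n^c$ proves Theorem 3.

*Coverage when $\delta\to\delta_\infty\neq0$.* Now $p=1$, and both $\hat\imath-i_0$ and $\hat\imath^*-\hat\imath$ converge in distribution to $M$. Let $m_0$ be the smallest integer with $P(|M|\le m_0)\ge1-\alpha$. Then $\hat m\ge m_0$ with probability tending to 1, so $I_S$ has coverage at least $1-\alpha-o(1)$.

Let $k_1$ be the smallest integer with $P(M\le k_1)>\alpha$, and $k_2$ the largest with $P(M\ge k_2)>\alpha$. With probability tending to 1, $m_1\le k_1$ and $m_2\ge k_2$. So $I_R$ has coverage at least $1-2\alpha-o(1)$, and $1-2\alpha>\frac12-\alpha$.

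*Conclusion.* The three cases give the lower bounds in Theorem 2(i). The upper bound for $I_R$ is Theorem 1. For $I_S$, take $\delta\to0$ with $z_n\to\infty$. Then $p^*=p=1$, and the coverage tends to $1-\alpha$. The assertion on lengths follows from (13), or from convergence to $M$. ∎

### A.6. Proof of Theorem 2(ii)

In both examples $x_0=\frac12$ and $g=g_0+\delta\mathbf 1(x>x_0)$.

*The case $\tau\le\frac13$.* Here $\tau_1\le\tau$ and $\tau_1<\frac13$. Let $g_0$ be smooth, constant on $[0,0.1]$ and on $[0.2,1]$, and linear with slope $b>0$ on $[0.12,0.18]$. Put $\delta=ch$. For small $b$ and $c$, the curve is in $\mathcal G$.

Consider an array whose mean differs by at most $Cch$ from a function that agrees with $g_0$ on $[0.125,0.175]$ and outside $[0.098,0.202]$. By (1), if $c$ is small enough, then $\sum w_if_i\ge\frac23bh$ on $[0.13,0.17]$, while $|\sum w_if_i|\le\frac13bh$ outside $[0.095,0.205]$.

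By (4), the supremum of $Z$ over the first set and that of $|Z|$ over the second, after rescaling by $h$, are both $\Lambda+O_P(1/\Lambda)$. Also,
$$\Lambda h/s\asymp(nh^3\log n)^{1/2}\to\infty .$$
So (3) shows that the estimated jump point lies in $[0.09,0.21]$ with probability tending to 1.

The data form such an array. With probability tending to 1, so do the resamples. Indeed, $L$ reproduces the linear and constant pieces of $g_0$, the smoothed step is bounded by $Cch$, the noise (9) is $o_P(h)$, and (10) holds.

Thus, with probability tending to 1, we have $\hat x\le0.21$ and $\hat m\le0.12n$. Moreover, $[\hat\imath+m_1,\hat\imath+m_2]/n$ has length at most $0.12$ and meets $[0.09,0.21]$, so $|m_1|\le0.24n$. Both intervals then lie to the left of $0.45n$, and miss $i_0$.

*The case $\tau>\frac13$ and $\tau_1<(1-\tau)/(2d)$.* Let $K^\dagger$ be the equivalent kernel of local linear smoothing at a boundary point. It is supported on $[0,v]$ and integrates to 1. Its sine transform is therefore not identically zero, and we can fix $\nu>0$ with
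$$c_\nu=\int_0^vK^\dagger(y)\sin(\nu y)\,dy\ne0.$$
Take $g_0(x)=bh_1^d\sin(\nu x/h_1)$ and $\delta=B/n$. For small $b>0$, the curve is in $\mathcal G$. We have $p=0$, so $\hat x\to U$.

Approximating the two one-sided fits by integrals, and using (9), gives
$$\hat\delta=2bc_\nu h_1^d\cos(\nu\hat x/h_1)+e_n',$$
where $e_n'$ is negligible with probability tending to 1.

The points within $th$ of the set $\{x:|\cos(\nu x/h_1)|\le1/\log n\}$ can be covered by
$$O\{h_1^{-1}+(h\log n)^{-1}\}=o(1/h)$$
intervals of length $h$. By (5), for every fixed $C$, the supremum of $|Z|$ over the corresponding values of $u$ is less than $\Lambda-C/\Lambda$ with probability tending to 1. By (4) and (6), $\tilde x$ avoids these points with probability tending to 1. Hence
$$|\hat\delta|\ge h_1^d/(C\log n)\ge n^\eta N^{-1/2},$$
where the second inequality uses $d\tau_1<(1-\tau)/2$.

It follows that $z_n^*\to\infty$. Lemma 1 and Proposition 1 now give $P^*\{|\hat\imath^*-\hat\imath|\le(t+v)N\}\to1$ in probability. Both intervals are therefore contained in $[\hat\imath-CN,\hat\imath+CN]$ with probability tending to 1. Since $\hat x\to U$ and $N=o(n)$, their coverage tends to zero. ∎
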